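\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{A Short Convergence Proof for Decentralized Optimization
with Arbitrary Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit DT-GO, the algorithm of Ortega and Jafarkhani for
decentralized optimization over directed networks with delays. We give a
short, self-contained proof of its convergence rate on non-convex
objectives. The proof rests on the observation that, under the original
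assumptions, the usual upper limit on the stepsize is unnecessary. One
inequality holds for all stepsizes, and one substitution turns it into
the rate, with no tuning lemma and no case analysis. The resulting bound
has explicit constants, omits the last of the three original terms, and
extends to any number of gossip rounds per iteration.
\end{abstract}

\section{Introduction}
Decentralized optimization asks $N$ nodes, each holding a private cost
$f_n:\R^d\to\R$, to minimize
\begin{equation}\label{eq:objective}
  f(x)\coloneqq\frac1N\sum_{n=1}^N f_n(x)
\end{equation}
by exchanging messages along the edges of a graph. Methods that
alternate gradient steps with local averaging were studied in
\cite{tsitsiklis,subgradient,duchi}, and delayed links were modeled with
relay nodes in \cite{tsitsiklis,delays}. For non-convex costs, the
leading term of centralized Stochastic Gradient Descent (SGD) was
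recovered on undirected graphs in \cite{lian}, under periodic averaging
in \cite{yu}, and under compressed communication in \cite{choco}. On a
directed graph with unknown out-degrees, averaging is biased, and the
bias can be removed by rescaling the local updates \cite{mai}.

Ortega and Jafarkhani \cite{dtgo} combined rescaling with relay nodes in
Delay Tolerant Gossiped Optimization (DT-GO). Their main result
\cite[Theorem III.4]{dtgo} bounds the mean squared gradient norm over
$T$ iterations by
\begin{equation}\label{eq:original}
  \mathcal O\bigg(
  \Big(\frac{LF_0\bar\sigma^2}{NT}\Big)^{\frac12}
  +\Big(\frac{\norm D_2GLF_0}{cT}\Big)^{\frac23}
  +\frac{LF_0}{T}\bigg),
\end{equation}
in notation that we recall below. Under different assumptions, they
later treated time-varying graphs, unbounded gradients, and a single
gossip round per iteration \cite{dtgo2}. Other recent work gives
near-optimal algorithms for row-stochastic weights \cite{liang} and a
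sharper dependence on the topology for symmetric weights
\cite{takezawa}.

The proof of \eqref{eq:original} is sketched in \cite{dtgo} along the
lines of \cite{choco}. It imports separate mixing results for graphs with
and without delays. It bounds the disagreement between nodes by a
recursion for its square, using Young's inequality with a tuned parameter
and an induction. It then derives a descent inequality for small
stepsizes, and appeals to a tuning lemma \cite[Lemma A.5]{choco} that
distinguishes three regimes. The simplest related analysis we know,
\cite[Theorem 1]{yu}, concerns periodic exact averaging and also
requires a stepsize of at most $1/L$.

In this paper, we keep the usual plan of following a weighted average of
the models, but we need none of the devices just listed. The limit on
the stepsize serves only to discard one term of the descent inequality.
With bounded gradients, that term can instead be absorbed into the
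disagreement term, which is present anyway. The third regime then never
arises, and the stepsize can be written down directly. The disagreement
is bounded by one triangle inequality, and delays require no separate
argument.

\section{Setup and algorithm}\label{sec:setup}
The model and the algorithm in this section are those of \cite{dtgo}.

\subsection{Decentralized averaging}
In a gossip round, each node replaces its state with a convex
combination of the states it receives.

\begin{definition}[Gossip matrix]
Consider a strongly connected directed graph on $N$ nodes, each with a
self-loop. A gossip matrix is a non-negative matrix $W$ with unit row
sums such that $W_{nm}>0$ whenever there is an edge from Node $m$ to
Node $n$.
\end{definition}

\subsection{Incorporating delays}
A link between two nodes that takes $\ell$ extra rounds is replaced by a
path through $\ell$ virtual nodes. Each virtual node copies its
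predecessor with weight one, and the last edge of the path inherits the
weight of the link. From now on, $W$ is the resulting $N_v\times N_v$
matrix, with the $N$ real nodes listed first. Without delays, $N_v=N$.
In all cases $W$ is non-negative with unit row sums, its graph is
strongly connected, and Node 1 has a self-loop. As we recall in
Proposition~\ref{prop:limit}, its powers converge to a matrix $W^\infty$
whose rows all equal a positive probability vector $\pi^\top$.

\subsection{The DT-GO iteration}
Let the rows of $X(t)\in\R^{N_v\times d}$ be the states $x_n(t)$. Row
$n$ of $\partial F(t)$ is a stochastic gradient
$\nabla F_n(x_n(t),\xi_n(t))$ if Node $n$ is real, and zero otherwise.
The diagonal matrix $D$ has entry $1/(N\pi_n)$ at real nodes and $1$ at
virtual nodes. As in the analysis of \cite{dtgo}, we start after the
warm-up period in which the nodes learn these entries. With stepsize
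$\eta$ and $\tau_g\ge1$ gossip rounds per iteration, DT-GO is
\begin{equation}\label{eq:iteration}
  X(t+1)=P\big(X(t)-\eta D\,\partial F(t)\big),
  \quad P\coloneqq W^{\tau_g}.
\end{equation}
Progress is measured at the common row of $W^\infty X(t)$,
\[
  \tilde x(t)\coloneqq\sum_{n=1}^{N_v}\pi_nx_n(t).
\]

Two conventions are implicit in \cite{dtgo}. First, the samples
$\xi_n(t)$ are independent across nodes and iterations, which is used
there to divide the variance by $N$. Second, all nodes start from the
same point, which is the base case of the induction in
\cite[Lemma III.5]{dtgo}. We adopt both. Section~\ref{sec:init} shows
that \eqref{eq:original} is false without the second, and gives the
bound for arbitrary starting points.

\section{Performance bounds and proof of convergence}
We first check that $W^\infty$ and $D$ are well defined, and then prove
the rate.

\subsection{Gossip with or without delays}
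The following fact and its proof are classical, see for example
\cite{seneta}. We include them for completeness.

\begin{proposition}\label{prop:limit}
The powers $W^k$ converge geometrically to
$W^\infty=\mathbf 1\pi^\top$, where the entries of $\pi$ are positive
and sum to one.
\end{proposition}
\begin{IEEEproof}
Any node reaches any other in exactly $m=2N_v$ steps, by passing through
Node 1 and waiting there. So all entries of $W^m$ are at least some
$\delta>0$. For a vector $v$, the entries of $Wv$ lie in
$[\min v,\max v]$, and those of $W^mv$ are at least
$\min v+\delta(\max v-\min v)$. The intervals $[\min W^kv,\max W^kv]$
are therefore nested, and shrink by a factor $1-\delta$ or better every
$m$ steps. Taking for $v$ the $n$-th unit vector, column $n$ of $W^k$
converges geometrically to $\pi_n\mathbf 1$ for some $\pi_n\ge\delta$.
Unit row sums pass to the limit.
\end{IEEEproof}

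Taking limits of products of powers gives
\begin{equation}\label{eq:invariance}
  PW^\infty=W^\infty P=W^\infty W^\infty=W^\infty.
\end{equation}
The topology and the delays enter our bound only through
\begin{equation}\label{eq:kappa}
  \kappa\coloneqq1+\sum_{k\ge1}\norm{(P^k-W^\infty)D}_2,
\end{equation}
which is finite for every $\tau_g\ge1$ by Proposition~\ref{prop:limit}.

\subsection{DT-GO's convergence rate}
We work under the hypotheses of \cite{dtgo}.

\begin{assumption}\label{ass:f}
Each $\nabla f_n$ is $L$-Lipschitz, and $f\ge f^\star$. For all $x$ and
$n\le N$, we have $\E\nabla F_n(x,\xi_n)=\nabla f_n(x)$ and
\begin{align*}
  \E\norm{\nabla F_n(x,\xi_n)-\nabla f_n(x)}^2&\le\sigma_n^2,\\
  \E\norm{\nabla F_n(x,\xi_n)}^2&\le G^2.
\end{align*}
\end{assumption}

Write $\bar\sigma^2\coloneqq\frac1N\sum_{n=1}^N\sigma_n^2$,
$F_0\coloneqq f(\tilde x(0))-f^\star$, and
\[
  R_T\coloneqq\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(\tilde x(t))}^2.
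\]
We may assume $L,G,F_0>0$. Otherwise the starting point is stationary,
and $\eta=0$ gives $R_T=0$.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:f} hold, with or without delays, and let
$T,\tau_g\ge1$.

(i) For every $\eta>0$,
\[
  R_T\le\frac{2F_0}{\eta T}+\frac{\eta L\bar\sigma^2}{N}
  +(\eta\kappa LG)^2.
\]

(ii) Let $\eps\coloneqq\eps_1+\eps_2$, where
\[
  \eps_1\coloneqq\Big(\frac{LF_0\bar\sigma^2}{NT}\Big)^{\frac12},
  \qquad
  \eps_2\coloneqq\Big(\frac{\kappa GLF_0}{T}\Big)^{\frac23}.
\]
The stepsize $\eta=F_0/(\eps T)$ gives $R_T\le3\eps$.

(iii) If $\norm{W^{\tau_g}-W^\infty}_2^2\le1-c<1$, this stepsize gives
\[
  R_T\le3\Big(\frac{LF_0\bar\sigma^2}{NT}\Big)^{\frac12}
  +5\Big(\frac{\norm D_2GLF_0}{cT}\Big)^{\frac23}.
\]
\end{theorem}

Part (iii) implies \eqref{eq:original}, and hence
\cite[Theorem III.4]{dtgo}.

\begin{IEEEproof}
(i) Fix $t$, and set $a\coloneqq\nabla f(\tilde x(t))$,
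\begin{align*}
  g&\coloneqq\frac1N\sum_{n=1}^N\nabla F_n(x_n(t),\xi_n(t)),\\
  h&\coloneqq\frac1N\sum_{n=1}^N\nabla f_n(x_n(t)).
\end{align*}
Given the past, $g$ has mean $h$ and variance at most $\bar\sigma^2/N$.
Jensen's inequality gives $\norm h\le G$. By convexity of
$\norm\cdot^2$, smoothness, and Lemma~\ref{lem:drift} below,
\begin{align}
  \E\norm{a-h}^2
  &\le\frac{L^2}{N}\sum_{n=1}^N\E\norm{\tilde x(t)-x_n(t)}^2\notag\\
  &\le(\kappa-1)^2(\eta LG)^2.\label{eq:bias}
\end{align}

Multiplying \eqref{eq:iteration} by $\pi^\top$ yields
$\tilde x(t+1)=\tilde x(t)-\eta g$. Since
$f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+\frac L2\norm y^2$, the
values $\phi_t\coloneqq\E f(\tilde x(t))$ satisfy
\[
  \phi_{t+1}\le\phi_t-\eta\,\E\langle a,h\rangle
  +\frac{\eta^2L}{2}\Big(\E\norm h^2+\frac{\bar\sigma^2}{N}\Big).
\]
With $2\langle a,h\rangle=\norm a^2+\norm h^2-\norm{a-h}^2$, this reads
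\begin{multline}\label{eq:descent}
  \E\norm a^2\le\frac2\eta(\phi_t-\phi_{t+1})
  +\frac{\eta L\bar\sigma^2}{N}\\
  +\E\norm{a-h}^2+(\eta L-1)\,\E\norm h^2.
\end{multline}
Now $\eta L-1\le(\eta L)^2$ for every $\eta$, so the last term is at
most $(\eta LG)^2$. By \eqref{eq:bias} and $\kappa\ge1$, the last two
terms together are at most $(\eta\kappa LG)^2$. Averaging over $t<T$ and
using $\phi_0-\phi_T\le F_0$ proves (i).

(ii) Substituting $\eta=F_0/(\eps T)$ into (i),
\[
  R_T\le2\eps+\frac{\eps_1^2}{\eps}+\frac{\eps_2^3}{\eps^2}
  \le2\eps+\eps_1+\eps_2=3\eps.
\]

(iii) By \eqref{eq:invariance}, $P^k-W^\infty=(P-W^\infty)^k$ for
$k\ge1$, and by hypothesis $\norm{P-W^\infty}_2\le\sqrt{1-c}\le1-c/2$.
Also $\norm D_2\ge1$, because some real node has $\pi_n\le1/N$. Hence
\[
  \kappa\le\norm D_2\sum_{k\ge0}(1-c/2)^k=\frac{2\norm D_2}{c}.
\]
Insert this in (ii) and note that $3\cdot2^{2/3}<5$.
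\end{IEEEproof}

It remains to bound the disagreement used in \eqref{eq:bias}.

\begin{lemma}\label{lem:drift}
Under Assumption~\ref{ass:f}, for all $\eta>0$ and $t\ge0$,
\[
  \E\norm{X(t)-W^\infty X(t)}_F^2\le N(\kappa-1)^2(\eta G)^2.
\]
\end{lemma}
\begin{IEEEproof}
The rows of $X(0)$ are equal, so $P$ and $W^\infty$ both fix $X(0)$.
Unrolling \eqref{eq:iteration} and multiplying by $I-W^\infty$ gives
\begin{equation}\label{eq:unrolled}
  (I-W^\infty)X(t)
  =-\eta\sum_{k=1}^t(P^k-W^\infty)D\,\partial F(t-k).
\end{equation}
In the norm $(\E\norm\cdot_F^2)^{1/2}$, each $\partial F(s)$ has size at
most $\sqrt N G$. By the triangle inequality and
$\norm{AY}_F\le\norm A_2\norm Y_F$, the right side of
\eqref{eq:unrolled} has size at most $\eta(\kappa-1)\sqrt N G$.
\end{IEEEproof}

Several ingredients above are borrowed. The recursion for $\tilde x(t)$
is from \cite{dtgo}. The computation leading to \eqref{eq:descent}
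follows \cite{lian,yu}, and unrolling the gossip iteration follows
\cite{subgradient,duchi}. Taking the stepsize to be the reciprocal of a
sum, in place of a minimum, is folklore. The step we have not found in
earlier work is the treatment of the last term of \eqref{eq:descent},
which \cite{yu} discards by assuming $\eta\le1/L$. A restriction of this
kind is the source of the term $LF_0/T$ in \eqref{eq:original}. That
term can also be removed after the fact, since $R_T\le G^2$ and
$\min\{G^2,LF_0/T\}\le(GLF_0/T)^{2/3}$. Its absence is thus a
simplification, and does not amount to a faster rate.

\section{Examples and extensions}
This section clarifies two hypotheses. It is not needed for
Theorem~\ref{th:main}.

\subsection{Unequal initial states}\label{sec:init}
Take two nodes without delays, $\tau_g=1$, and
$W=\frac14\big(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\big)$, so
that $D=I$ and $c=3/4$. Let $f_1=f_2=f$ with $f'(x)=\max\{0,1-|x|\}$,
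use exact gradients, and start from $x_1(0)=-x_2(0)=2^T$. Then $L=G=1$,
$\bar\sigma=0$, and $F_0=1/2$ for $f^\star=\inf f$. For every stepsize
and all $t<T$, the states are $\pm2^{T-t}$, where the gradient vanishes.
Thus $\tilde x(t)=0$ and $R_T=1$, whereas \eqref{eq:original} tends to
zero as $T$ grows.

A bound for unequal initial states must therefore involve their spread,
$\Delta^2\coloneqq\frac1N\norm{(I-W^\infty)X(0)}_F^2$. Our proof
provides one. The right side of \eqref{eq:unrolled} gains the term
$(P-W^\infty)^t(I-W^\infty)X(0)$, whose norm is at most
$\sqrt N\Delta(1-c)^{t/2}$ under the hypothesis of (iii). The bound in
\eqref{eq:bias} becomes $2(\kappa-1)^2(\eta LG)^2+2L^2\Delta^2(1-c)^t$,
and the same stepsize gives
\[
  R_T\le4\eps+\frac{2L^2\Delta^2}{cT}.
\]

\subsection{Long delays}
Suppose that a link has delay $\ell>\tau_g$, with sender $v_0$ and
virtual nodes $v_1,\dots,v_\ell$. Rows $v_{\tau_g}$ and $v_{\tau_g+1}$
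of $P$ are the unit vectors $e_{v_0}^\top$ and $e_{v_1}^\top$. Since the
rows of $W^\infty$ are equal,
\[
  (e_{v_{\tau_g}}-e_{v_{\tau_g+1}})^\top(P-W^\infty)
  =(e_{v_0}-e_{v_1})^\top,
\]
so $\norm{P-W^\infty}_2\ge1$. The contraction hypothesis of \cite{dtgo}
thus forces $\tau_g$ to be at least the longest delay. Parts (i) and
(ii) of Theorem~\ref{th:main} do not use that hypothesis and, like the
results of \cite{dtgo2}, allow $\tau_g=1$.

\section{Conclusions}
We have derived the non-convex rate of DT-GO from one triangle
inequality, one descent inequality valid for all stepsizes, and one
substitution. The argument is the same with and without delays, and it
yields the theorem of Ortega and Jafarkhani with explicit constants. The
network affects the bound only through the series \eqref{eq:kappa},
which appears in the term of order $T^{-2/3}$.

\end{document}
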